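# EXACT SEMIDEFINITE FORMULATIONS OF ATOMIC DECOMPOSITION WITH SMOOTH, POSITIVELY CURVED SEMIALGEBRAIC PENALTIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chao and Vandenberghe showed that sparse decomposition over the null vectors of a matrix pencil, with the parameter on a segment of a line or circle, is a semidefinite program when the coefficients are penalized by the Euclidean norm. We show that the Euclidean structure is not needed. For every pencil and every such segment, an exact semidefinite formulation exists when the components are penalized by any semialgebraic norm that is smooth away from the origin and has a positively curved unit sphere. These norms are dense in the set of all norms. The formulation is a finite sum of local moment relaxations, and the proof does not bound its size. For the Schatten norms with exponent $2d/(2d-1)$ we give an explicit formulation of polynomial size. Two counterexamples show that some hypothesis on the penalty is necessary.

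*Index Terms*— Atomic norms, matrix pencils, semidefinite representations, sums of squares, gridless compressed sensing.

## 1. INTRODUCTION

Many estimation problems ask for a short expansion of a signal in atoms that depend on a continuous frequency. A general model is

$$
\begin{array}{ll}
\text{minimize} & f\big(\sum_{k=1}^r a_kx_k^H\big)+\sum_{k=1}^r\|x_k\|_2\\
\text{subject to} & (\lambda_kG-F)a_k=0,\quad \|a_k\|_2=1,\quad \lambda_k\in\mathcal C .
\end{array}\tag{1}
$$

Here $f$ is convex, $\mathcal C$ is a segment of a line or circle, and the variables are $a_k\in\mathbf C^n$, $x_k\in\mathbf C^m$, $\lambda_k$ and $r$. The best known dictionary of this type consists of the vectors

$$
a(z)=\tfrac1{\sqrt n}(1,z,\dots,z^{n-1}),\qquad |z|=1, \tag{2}
$$

used in gridless compressed sensing [2, 3]. Chao and Vandenberghe [1, Theorem 2.1] proved that (1) is equivalent to a semidefinite program (SDP) for every pencil $\lambda G-F$.

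Collecting the terms with a common frequency leads to the more general problem

$$
\begin{array}{ll}
\text{minimize} & f\big(\sum_{k=1}^r Y_k\big)+\sum_{k=1}^r\phi(\lambda_k,Y_k)\\
\text{subject to} & (\lambda_kG-F)Y_k=0,\quad \lambda_k\in\mathcal C ,
\end{array}\tag{3}
$$

with components $Y_k\in\mathbf C^{n\times m}$. By the singular value decomposition, (1) is the case where $\phi$ is the trace norm. If $m=1$, or if the null spaces of the pencil have dimension at most one, it is also the case where $\phi$ is the Frobenius norm.

The proof in [1] rests on a factorization associated with the Kalman–Yakubovich–Popov lemma [4], and on the fact that $\|x\|_2^2$ is linear in $xx^H$. The later extensions to weighted norms [5] and filter banks [6] keep this quadratic structure.

General results on semidefinite representability do not settle (3) for other penalties. Helton and Nie [7] and Scheiderer [8] treat a convex body with smooth, positively curved boundary, which corresponds to a single frequency. Scheiderer [9, 10] treats convex hulls of curves, which corresponds to finitely many atoms per frequency. The normalized components in (3) form a one-parameter family of spheres. This set usually has dimension two or more, and convex hulls of such sets can fail to have a semidefinite representation [11]. Guo and Sun [12] study families of convex polynomial inequalities. They obtain approximate representations, which are exact in special cases with a sum-of-squares convexity property. The dual constraints of (3) are in general algebraic rather than polynomial.

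In this paper we prove that (3) is equivalent to an SDP for every pencil and every smooth, positively curved, semialgebraic penalty. These penalties are defined in §2.1. In §2.2 we state the result and derive it from a uniform sum-of-squares certificate, which is proved in §2.3. Section 3 contains explicit formulations and counterexamples, and section 4 discusses what remains open.

## 2. SEMIDEFINITE OPTIMIZATION FORMULATION

### 2.1. Dictionary and penalty

Let $F,G$ be complex matrices of equal size with $n$ columns. As in [1], $\mathcal C$ is the set of $\lambda=\mu/\nu\in\mathbf C\cup\{\infty\}$ with

$$
\begin{bmatrix}\mu\\ \nu\end{bmatrix}^H\Phi\begin{bmatrix}\mu\\ \nu\end{bmatrix}=0,\qquad
\begin{bmatrix}\mu\\ \nu\end{bmatrix}^H\Psi\begin{bmatrix}\mu\\ \nu\end{bmatrix}\le0,
$$

where $\Phi,\Psi$ are Hermitian and $\det\Phi<0$. We assume $\mathcal C\neq\emptyset$, so it is a point, a closed arc, or a circle on the Riemann sphere. Define

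$$
\mathcal N(\lambda)=\{Y\in\mathbf C^{n\times m}\mid (\mu G-\nu F)Y=0\}.
$$

We treat matrix spaces as real vector spaces with $\langle Q,Y\rangle=\operatorname{Re}\operatorname{tr}(Q^HY)$. A *Nash function* is a $C^\infty$ semialgebraic function. Such functions are analytic [13, chapter 8].

A penalty $\phi(\lambda,Y)$, defined for $\lambda\in\mathcal C$ and $Y\in\mathcal N(\lambda)$, is *regular* if it has the following properties.

1. It is positively homogeneous of degree one in $Y$, and positive for $Y\ne0$.
2. Near every point with $Y\neq0$ it is the restriction of a Nash function of $(\lambda,Y)$. At $\lambda=\infty$ we use the coordinate $1/\lambda$.
3. At every $Y\neq0$, the Hessian of $\phi(\lambda,\cdot)$ on $\mathcal N(\lambda)$ is positive semidefinite with null space $\mathbf RY$.

Similarly, a norm is regular if it is Nash away from the origin and its Hessian has property 3 on the whole space. A regular norm on $\mathbf C^{n\times m}$ is a regular penalty for every pencil. Examples are $\|E_1Y\|_F+\|E_2Y\|_F$ with invertible $E_1,E_2$, and

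$$
\Big(\sum_i|\operatorname{tr}(C_i^HY)|^{2d}\Big)^{1/(2d)}+\epsilon\|Y\|_F ,
$$

where $\epsilon>0$, $d$ is a positive integer and the $C_i$ span $\mathbf C^{n\times m}$. Norms of the second type approximate any norm arbitrarily well.

Suppose the null spaces of the pencil on $\mathcal C$ have dimension at most one, as in (2), and $\psi$ is a regular norm on $\mathbf C^m$. Then $\phi(\lambda,ax^H)=\|a\|_2\,\psi(x)$ is a regular penalty, since locally it equals $\psi(Y^Ha(\lambda))$ for a unit null vector $a(\lambda)$ with Nash entries. In this case (3) is problem (1) with $\|x_k\|_2$ replaced by $\psi(x_k)$.

Let $\gamma(Y)$ be the infimum of $\sum_k\phi(\lambda_k,Y_k)$ over the decompositions $Y=\sum_kY_k$ allowed in (3). For regular $\phi$, the components with penalty one form a compact set, and $\gamma$ is the gauge of the convex hull of this set and the origin. Hence the infimum is attained when it is finite, and

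$$
\gamma(Y)=\sup_{Q\in\mathcal Q}\langle Q,Y\rangle,\qquad
\mathcal Q=\{Q\mid \langle Q,Z\rangle\le\phi(\lambda,Z)\ \text{for all }\lambda\in\mathcal C,\ Z\in\mathcal N(\lambda)\}. \tag{4}
$$

We will need a parameterization of the null spaces. The Kronecker form [14] gives a polynomial matrix in $(\mu,\nu)$ with homogeneous columns whose degrees add up to at most $n$. It has full column rank for $(\mu,\nu)\neq0$. Its range lies in the null space of the pencil, with equality except at $n$ or fewer frequencies. Also, $\mathcal C$ is the image of the unit circle under a rational map $\lambda(z)$ of degree at most two. For a proper arc we use a Möbius transformation of $z+1/z$.

Substitution gives a polynomial matrix $P(z)$ of full column rank whose maximal minors have degree at most $2n$. We call the pair $(\lambda(z),P(z))$ a *family*. For each exceptional frequency in $\mathcal C$ we add a constant family, in which $P$ is a basis of the null space. We discard families without columns. This leaves at most $n+1$ families, and the feasible nonzero components in (3) are exactly the matrices $P(z)C$ at frequency $\lambda(z)$, with $|z|=1$ and $C\neq0$.

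### 2.2. Main result

**Theorem 2.1** *Let $F,G,\mathcal C$ be as in §2.1 and let $\phi$ be a regular penalty. There exist a vector $c$, a linear map $\mathcal Y$, and finitely many linear maps $M_i$ into real symmetric matrices, all independent of $f$, such that (3) is equivalent to*

$$
\begin{array}{ll}
\text{minimize} & f(\mathcal Y(y))+c^Ty\\
\text{subject to} & M_i(y)\succeq0,\quad i=1,\dots,l,
\end{array}\tag{5}
$$

*with a real vector variable $y$. More precisely, for every $Y$,*

$$
\gamma(Y)=\min\{c^Ty\mid \mathcal Y(y)=Y,\ M_i(y)\succeq0,\ i=1,\dots,l\}, \tag{6}
$$

*where $\min\emptyset=\infty$. The same holds if $\phi$ is the pointwise minimum of finitely many penalties, each of which is regular or is the trace norm.*

The last sentence includes problem (1). For the trace norm we use the formulation of [1], so the new content is the regular case. Semialgebraicity cannot be dropped: if $F=G=0$ and $\phi$ is a norm, then $\gamma=\phi$, and the right-hand side of (6) is semialgebraic.

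The theorem follows from a certificate for functions that are strongly convex in all variables but one. Nothing is assumed about their zeros, which may have high order in the remaining variable or fill a curve.

**Lemma 2.1** *Let $\mathcal S$ be a bounded subset of a finite-dimensional space of Nash functions of $(t,\xi)\in\mathbf R\times\mathbf R^e$, defined on a ball around the origin. Suppose that all $S\in\mathcal S$ are nonnegative and have the same partial Hessian $K=\nabla^2_\xi S$, with $K(0)\succ0$. Then there exist a smaller ball $\Omega$ around the origin, finitely many Nash functions $b_i\ge0$ on $\Omega$, and a vector $v$ of Nash functions, such that every $S\in\mathcal S$ can be written on $\Omega$ as*

$$
S=\sum_ib_i\,v^TX_iv,\qquad X_i\succeq0, \tag{7}
$$

*with constant matrices $X_i$. The ball and the functions $b_i,v$ do not depend on $S$.*

*Proof of Theorem 2.1.* Let $\phi$ be regular. Fix a family, a point $|z_0|=1$, and a matrix $C_0$ with $\|C_0\|_F=1$. Let $E_1,\dots,E_e$ be a basis of the real orthogonal complement of $C_0$, and define the chart

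$$
z(t)=z_0\frac{1+\mathrm jt}{1-\mathrm jt},\qquad C(\xi)=C_0+\sum_i\xi_iE_i,
$$

$$
Z(t,\xi)=P(z(t))\,C(\xi),\qquad \varphi(t,\xi)=\phi\big(\lambda(z(t)),Z(t,\xi)\big).
$$

For $Q\in\mathcal Q$, the function $S_Q=\varphi-\langle Q,Z\rangle$ is nonnegative and Nash near the origin. These functions lie in a finite-dimensional space. They are uniformly bounded, because $|\langle Q,Z\rangle|\le\max_\pm\phi(\lambda,\pm Z)$.

Since $Z$ is affine in $\xi$, all $S_Q$ have the partial Hessian $\nabla_\xi^2\varphi$. It is positive definite at the origin by property 3, because $P(z_0)$ is injective and the span of the $E_i$ does not contain $C_0$. Lemma 2.1 therefore applies and gives $\Omega$, $b_i$ and $v$.

The points $(z(t),C(\xi)/\|C(\xi)\|_F)$ with $(t,\xi)\in\Omega$ form a neighborhood of $(z_0,C_0)$. By compactness, finitely many charts cover all such pairs in all families. We index these charts by $\alpha$.

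We now use the moment construction of Lasserre [15] on each chart. Let $L_\alpha$ be an unknown linear functional on the finite-dimensional space spanned by $\varphi_\alpha$, the real and imaginary parts of the entries of $Z_\alpha$, and the entries of the matrices $b_{\alpha i}v_\alpha v_\alpha^T$. Problem (5) is

$$
\begin{array}{ll}
\text{minimize} & f\big(\sum_\alpha L_\alpha(Z_\alpha)\big)+\sum_\alpha L_\alpha(\varphi_\alpha)\\
\text{subject to} & L_\alpha(b_{\alpha i}v_\alpha v_\alpha^T)\succeq0\quad\text{for all }\alpha,i,
\end{array}\tag{8}
$$

where the functionals act entrywise.

Every nonzero component in (3) is a positive multiple $\theta Z_\alpha(t,\xi)$ of a point in one of the charts, and its penalty is $\theta\varphi_\alpha(t,\xi)$. Adding $\theta$ times the evaluation at $(t,\xi)$ to $L_\alpha$, for each component, gives a feasible point of (8) with the same sum and the same penalty.

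Conversely, let the $L_\alpha$ be feasible and put $Y=\sum_\alpha L_\alpha(Z_\alpha)$. For each $Q\in\mathcal Q$, the certificates (7) give

$$
\sum_\alpha L_\alpha(\varphi_\alpha)-\langle Q,Y\rangle
=\sum_{\alpha,i}\operatorname{tr}\big(X_{\alpha i}\,L_\alpha(b_{\alpha i}v_\alpha v_\alpha^T)\big)\ge0 .
$$

By (4), $\sum_\alpha L_\alpha(\varphi_\alpha)\ge\gamma(Y)$. This proves (6).

If $\phi$ is a minimum of several penalties, then $\gamma$ is the infimal convolution of their gauges. We take one formulation for each penalty and add the maps $\mathcal Y$ and the costs. $\square$

### 2.3. Proof of the certificate

We obtain uniformity from a single identity with coefficients in a valuation ring, and we check this identity at maximal ideals. This strategy is due to Scheiderer [9], who applied it to a fixed curve. Here the relevant curve is $\nabla_\xi S=0$, which moves with $S$. The last step of the proof, in which error terms are absorbed within an ideal, is in the spirit of [16].

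We use three standard facts about étale algebras [17], in addition to their flatness.

- **(A1)** A local ring of an étale algebra over an integrally closed domain is a domain, and is algebraic over the base.
- **(A2)** The localization of an étale algebra over a valuation ring, at a prime over the maximal ideal, is a valuation ring with the same value group.
- **(A3)** Let $(V,\mathfrak n)\to O$ be a flat local homomorphism, essentially of finite presentation. If $u\in O$ is not a zero divisor modulo $\mathfrak nO$, then $O/uO$ is flat over $V$.

**Lemma 2.2** *Let $V$ be a valuation ring with algebraically closed fraction field, and let $O$ be the localization of an étale $V[t]$-algebra at a prime ideal. Then $O$ is a domain, and each of its elements is a unit times an element of $V[t]$. If $V\to O$ is local, $s\in V$, and $t-s$ is not a unit in $O$, then $O/(t-s)=V$.*

*Proof.* After localizing $V$ we may assume that $V\to O$ is local. Let $\mathfrak n$ be the maximal ideal of $V$. By (A1), the rings $O$ and $O/\mathfrak nO$ are domains. If $t-s$ is not a unit, then $O/(t-s)$ is a local domain that dominates $V$ and is algebraic over it. It therefore lies in the fraction field of $V$, and so equals $V$. In particular $t-s$ is a prime element.

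Let $0\ne a\in O$. The ring $V[t]_{\mathfrak n[t]}$ is a valuation ring with the same value group as $V$. By (A2), so is $O_{\mathfrak nO}$. Hence $ua=cu'$ for some nonzero $c\in V$ and $u,u'\in O\setminus\mathfrak nO$. By (A3), $O/uO$ has no $V$-torsion, so $u$ divides $u'$. Thus $a=ca'$ with $a'\notin\mathfrak nO$.

Since $a'$ is algebraic over $V[t]$, it divides a nonzero polynomial. By (A3) again, it divides the primitive part of that polynomial. Up to a unit, this primitive part is a product of factors $t-s$ with $s\in V$ and $1-st$ with $s\in\mathfrak n$. Each factor is a unit or a prime in $O$. Hence $a'$ is a unit times a product of some of them. $\square$

*Proof of Lemma 2.1.*

**Step 1: reduction to one identity.** The ring of Nash germs at the origin is the henselization of the local ring of $\mathbf R[t,\xi]$ at that point [13, chapter 8]. Hence there is a finitely generated algebra $A$ of Nash functions on a closed ball $\Omega_1$ that is étale over $\mathbf R[t,\xi]$ and contains $\mathcal S$ and $1/\det K$. It is closed under differentiation.

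Choose a linear basis $1,a_1,a_2,\dots$ of $A$ with $a_i(0)=0$. For $N\ge1$ put $\Omega_N=\Omega_1/N$ and $\epsilon_{iN}=\max_{\Omega_N}|a_i|$. A *certificate of level $N$* is an identity (7) with $v=(1,a_1,\dots,a_N)$ and weights $1$ and $\epsilon_{iN}\pm a_i$, $i\le N$. If the lemma is false, then for each $N$ some $S_N\in\mathcal S$ has no certificate of level $N$.

Fix a nonprincipal ultrafilter on the positive integers. Limits and the phrase "almost all $N$" refer to this ultrafilter. Let $V$ be the ring of bounded complex sequences, where sequences that agree for almost all $N$ are identified. It is a valuation ring with algebraically closed fraction field, and its maximal ideal $\mathfrak n$ consists of the sequences with limit zero.

Elements of $R=A\otimes_{\mathbf R}V$ are represented by bounded sequences in finite-dimensional subspaces of $A\otimes\mathbf C$. We call an element *real* if it is fixed by complex conjugation. Write $a^\circ=\lim_N a_N(0)$ for the limiting value of $a\in R$ at the origin. The kernel $\mathfrak m$ of $a\mapsto a^\circ$ is a maximal ideal.

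Let $S\in R$ be the sequence $(S_N)$. We will show that

$$
S=h^TMh,\qquad M^\circ\succ0, \tag{9}
$$

for a real vector $h$ and a real symmetric matrix $M$ over $R$.

This gives a contradiction. For some fixed $D$, the entries of $h_N$ lie in the span of $1,a_1,\dots,a_D$, and $M_N=M_N(0)+\sum_{i\le D}a_iB_{iN}$ with bounded symmetric matrices $B_{iN}$. Split $B_{iN}=B_{iN}^+-B_{iN}^-$ into its positive and negative parts. Then

$$
M_N=\Big(M_N(0)-\sum_{i\le D}\epsilon_{iN}(B_{iN}^++B_{iN}^-)\Big)
+\sum_{i\le D}\Big((\epsilon_{iN}+a_i)B_{iN}^++(\epsilon_{iN}-a_i)B_{iN}^-\Big).
$$

Since $\epsilon_{iN}\to0$, the first term is positive definite for almost all $N$. So (9) gives a certificate of level $N$ for almost all $N$.

If $S^\circ>0$, then (9) holds with $h=1$ and $M=S$. Assume from now on that $S^\circ=0$. Put $J=\nabla_\xi S$, and write $(J)$ for the ideal generated by its entries. The limit function of $S$ is nonnegative and vanishes at the origin, so $(J)\subseteq\mathfrak m$.

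**Step 2: a local normal form.** In any localization of $R$, and for any $\rho\in V[t]$,

$$
a\in(J)\ \text{ and }\ \nabla_\xi a\in(\rho,J)\quad\Longrightarrow\quad a\in\rho\,(J)+(J)^2. \tag{10}
$$

Indeed, if $a=c^TJ$, then $\nabla_\xi a\equiv Kc$ modulo $(J)$. Since $K$ is invertible, the entries of $c$ lie in $(\rho,J)$.

Invertibility of $K$ also shows, by the Jacobian criterion, that $R/(J)$ is étale over $V[t]$. Let $\mathfrak M\supseteq(J)$ be a maximal ideal of $R$. Lemma 2.2 gives $\rho\in V[t]$ and a unit $U_0\in R_{\mathfrak M}$ with $S-\rho U_0\in(J)$. The gradient of this difference is $J-\rho\nabla_\xi U_0$. By (10),

$$
S=\rho U+J^TBJ\quad\text{in }R_{\mathfrak M}, \tag{11}
$$

where $U$ is a unit and $B$ is a symmetric matrix.

**Step 3: positivity at $\mathfrak m$.** Apply (11) with $\mathfrak M=\mathfrak m$, and let $O=R_{\mathfrak m}/(J)$. We claim that $\rho,U,B$ can be chosen real, with

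$$
\rho\ \text{a sum of squares of real polynomials},\qquad U^\circ>0,\qquad B^\circ\succ0. \tag{12}
$$

After absorbing units in $U$, we have

$$
\rho=\delta W,\qquad W=\prod_i(t-s_i),\qquad s_i\in\mathfrak n,
$$

where $\delta\in V$ is real and nonnegative. If $\delta=0$, we take $W=U=1$ and replace $B$ by its real part.

Suppose $\delta\neq0$. Since $S$ is real, $WU=\overline W\,\overline U$ in the domain $O$. By Lemma 2.2, the elements $t-s$ with $s\in\mathfrak n$ are pairwise nonassociate primes of $O$. Hence $W=\overline W$, and $U=\overline U$ in $O$. Taking real parts in (11) makes $U$ and $B$ real, and $U$ remains a unit.

The limit of $S_N(0,\cdot)$ has a strict local minimum at $\xi=0$. So for any small $r>0$ there is $r'\in(0,r)$ such that, for almost all $N$ and all $|t|\le r'$, the function $S_N(t,\cdot)$ has a critical point with $\|\xi\|<r$. At this point (11) reads $S_N=\rho_N(t)U_N$. For small $r$, $U_N$ has the sign of $U^\circ$ there. Therefore $W_N(t)U^\circ\ge0$ on $[-r',r']$.

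All roots of the monic polynomial $W_N$ tend to zero. Evaluation at $t=r'$ gives $U^\circ>0$, and then every real root of $W_N$ has even multiplicity. Thus $\rho=p\bar p$ for some $p\in V[t]$, which is a sum of two real squares.

In both cases $\rho^\circ=0$, because $S^\circ=0$. Take the limit of (11), set $t=0$, and compare quadratic terms in $\xi$. This gives $B^\circ=K(0)^{-1}/2\succ0$ and completes the proof of (12).

The identity (11) is not yet of the form (9), because it has denominators that depend on $N$. The remaining two steps remove them.

**Step 4: a global ideal membership.** Let $\mathfrak a=(\rho)+(J)^2\subseteq R_{\mathfrak m}$, with $\rho$ as in step 3. Let $\mathfrak b$ be the ideal of $R$ generated by those sums of squares of real elements of $R$ that belong to $\mathfrak a$. It contains $\rho$ and, by polarization, $(J)^2$.

We claim that $S\in\mathfrak b$. It suffices to show $S\in\mathfrak bR_{\mathfrak M}$ for every maximal ideal $\mathfrak M$. If $(J)\not\subseteq\mathfrak M$, then $\mathfrak bR_{\mathfrak M}$ is the unit ideal. If $\mathfrak M=\mathfrak m$, the claim follows from (11).

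Now let $(J)\subseteq\mathfrak M\ne\mathfrak m$. Clearing denominators in the normal form at $\mathfrak M$ gives

$$
g'S-\rho'u\in(J)^2,\qquad g',u\in R\setminus\mathfrak M,\quad \rho'\in V[t]. \tag{13}
$$

It remains to show $\rho'\in\mathfrak bR_{\mathfrak M}$, and we may assume $\rho'\ne0$. Write $\rho'=\delta'\rho_0$, where $\delta'>0$ is real and $\rho_0$ is primitive. Put $\kappa=\max(\delta,\delta')$. Then $\kappa$ divides $\rho'$.

We first check that $\kappa u\in\delta O$. This is clear if $\kappa=\delta$. Otherwise (13) gives $\rho_0\kappa u=g'S\in\delta O$. The primitive polynomial $\rho_0$ is not a zero divisor in $V[t]/(\delta)$, by Gauss's lemma. By flatness it is not a zero divisor in $O/\delta O$, so again $\kappa u\in\delta O$.

For each root $s_i$ of $W$, the map $R\to O/(t-s_i)=V$ is surjective. Since $V$ is local, $\mathfrak m$ is the only maximal ideal that contains its kernel. Choose $u_i\notin\mathfrak M$ in this kernel, and set $w=u\prod_iu_i$, counting roots with multiplicity. Then $w\notin\mathfrak M$, and $\kappa w\in(\rho,J)$ in $R_{\mathfrak m}$.

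Write $\kappa w^2=\rho q+a$ with $q\in R_{\mathfrak m}$ and $a\in(J)$. The gradient

$$
\nabla_\xi a=2\kappa w\nabla_\xi w-\rho\nabla_\xi q
$$

lies in $(\rho,J)$. By (10), $\kappa w^2\in\mathfrak a$.

Let $w^2=w_1+\mathrm jw_2$ with $w_1,w_2$ real. The ideal $\mathfrak a$ is invariant under conjugation, so it contains $\kappa w_1$ and $\kappa w_2$. Since $\sqrt\kappa\in V$, the elements $\kappa w_1^2$, $\kappa w_2^2$ and $\kappa(w_1+w_2)^2$ are real squares in $\mathfrak a$. They belong to $\mathfrak b$, and so does their linear combination $\kappa w^4$. As $w\notin\mathfrak M$, we conclude that $\kappa$, and hence $\rho'$, lies in $\mathfrak bR_{\mathfrak M}$. This proves the claim.

**Step 5: removing the denominators.** By step 4,

$$
S=\sum_ic_i\sigma_i ,
$$

where the $c_i\in R$ are real and each $\sigma_i\in R$ is a sum of real squares that belongs to $\mathfrak a$. By (11) and (12), for a sufficiently small number $\eta>0$,

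$$
S-\eta\sum_i\sigma_i=\rho U_1+J^TB_1J\quad\text{in }R_{\mathfrak m},
$$

with real $U_1,B_1$ satisfying $U_1^\circ>0$ and $B_1^\circ\succ0$. Multiply by a real $g\in R$ with $g^\circ=1$ to obtain an identity in $R$. Adding $(1-g)S=\sum_i(1-g)c_i\sigma_i$ gives

$$
S=(gU_1)\,\rho+J^T(gB_1)J+\sum_i\big(\eta g+(1-g)c_i\big)\sigma_i .
$$

The coefficients on the right lie in $R$, and their limiting values at the origin are $U_1^\circ>0$, $B_1^\circ\succ0$ and $\eta>0$. Since $\rho$ and the $\sigma_i$ are sums of real squares, this is an identity (9) with block-diagonal $M$. $\square$

## 3. EXAMPLES

### 3.1. Schatten norm penalties

The Schatten norms with exponent $p=2d/(2d-1)$, $d=1,2,\dots$, run from the Frobenius norm towards the trace norm. For $d\ge2$ they are in general not regular. However, their dual unit balls are defined by polynomials, and this allows an explicit construction. The idea is the same as in the sum-of-squares convex case of [12].

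**Proposition 3.1** *Let $\phi$ be the Schatten norm with exponent $2d/(2d-1)$. For every $F,G,\mathcal C$ as in §2.1, problem (3) has a formulation (5), (6) with at most $n+1$ matrix inequalities, each of order at most*

$$
\big((d+1)(n+m)+1\big)(4nd+1),
$$

*and linear equality constraints.*

*Proof.* The dual norm is the Schatten $2d$-norm. A matrix $Q$ is in its unit ball if and only if there are Hermitian matrices $W_2,\dots,W_{2d}$ such that

$$
[W_{i+k}]_{i,k=0}^d\succeq0,\qquad \operatorname{tr}W_{2d}\le2,\qquad
W_0=I,\quad W_1=\begin{bmatrix}0&Q\\Q^H&0\end{bmatrix}. \tag{14}
$$

For necessity take $W_i=W_1^i$. For sufficiency, let $u$ be a unit eigenvector of $W_1$ and put $w_i=u^HW_iu$. The $2\times2$ minors give $w_1^2\le w_2$ and $w_{2i}^2\le w_{2i-2}w_{2i+2}$, so $w_1^{2d}\le w_{2d}$. Summing over an eigenbasis gives $\operatorname{tr}W_1^{2d}\le2$.

For a family $(\lambda(z),P(z))$, let $\Pi(z)$ be the orthogonal projector on the range of $P(z)$. Orthogonal projections do not increase Schatten norms. Hence $Q\in\mathcal Q$ if and only if $\Pi(z)Q$ is in the dual unit ball for every family and every $|z|=1$.

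By the Cauchy–Binet formula, $\Delta=\det(P^HP)>0$ and the entries of $\Delta\Pi$ are trigonometric polynomials of degree at most $2n$. Substitute $\Pi(z)Q$ for $Q$ in (14). The choice $W_i=W_1^i$ shows that we may restrict each $\Delta^{2d}W_i$ to be a trigonometric polynomial of degree at most $4nd$.

After multiplication by $\Delta^{2d}$, (14) says that a trigonometric matrix polynomial of order $(d+1)(n+m)+1$ and degree $4nd$ is positive semidefinite on the circle. Its coefficients are affine in $Q$ and the unknown coefficients. By the matrix Fejér–Riesz theorem [18], this holds if and only if it has a positive semidefinite Gram matrix of the stated order.

Thus (4) is an SDP. We restrict it to the smallest face of the semidefinite cone that contains its feasible set, so that it is strictly feasible. Its dual then gives (6). $\square$

For the dictionary (2), the same construction applied to $\operatorname{diag}(Q^Ha(z))$ gives a formulation of polynomial size for the penalty $\sum_k\|x_k\|_p$, with the same exponents $p$.

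### 3.2. Penalties without a semidefinite formulation

We now replace $\|x_k\|_2$ in (1) by a norm $\psi(x_k)$. Theorem 2.1 applies if $\psi$ is regular and the null spaces have dimension at most one. Neither condition can simply be omitted. We use the fact that semidefinite representability is preserved by affine sections, polars, conic hulls and closures (see [11]). In particular, (6) implies that $\mathcal Q$ and the unit ball of $\gamma$ are semidefinite representable.

*A norm that is not regular.* Take the dictionary (2) with $n=m=7$. Let $\psi$ be the atomic norm of the same dictionary, which is itself semidefinite representable [3]. The unit ball of $\gamma$ is the convex hull of the matrices $c\,a(z)a(w)^H$ with $|c|=|z|=|w|=1$. Its section $Y_{44}=1/7$ is the convex hull of the matrices $(z^i\bar w^k/7)_{|i|,|k|\le3}$.

The affine functions that are nonnegative on this section are the nonnegative trigonometric polynomials of degree three in each variable. A Cayley transform identifies them with the nonnegative polynomials on $\mathbf R^2$ of degree at most six in each variable. The subcone of total degree at most six is not semidefinite representable [11, Corollary 4.25]. So (6) is impossible.

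*A regular norm with a larger null space.* Take $F=G=0$, $n=5$ and $m=30$. For $u\in\mathbf C^5$ and $w\in\mathbf C^{5\times5}$ define

$$
h(u,w)=\big(\|u\|_2^2+\|w\|_F^2\big)^2-\epsilon\operatorname{Re}\sum_{i,k}\bar w_{ik}|u_i|^2u_k .
$$

For small $\epsilon>0$, the function $h^{1/4}$ is a regular norm. Its dual norm $\psi$ is also regular, since $\psi^2/2$ is the Legendre transform of $h^{1/2}/2$. The set $\mathcal Q$ is defined by $h(Q^Ha)\le\|a\|_2^4$ for all $a$.

Consider the affine section on which $Q^Ha=(a,w)$ with $w_{ik}=T_{ik}a_k$, where $T$ is real and symmetric. The constraint becomes

$$
2\|a\|_2^2\|w\|_F^2+\|w\|_F^4\le\epsilon\sum_{i,k}T_{ik}|a_i|^2|a_k|^2\quad\text{for all }a .
$$

Every feasible $T$ is copositive, and every strictly copositive matrix has a small positive multiple that is feasible. The closed conic hull of the section is therefore the cone of $5\times5$ copositive matrices. This cone is not semidefinite representable [19], so (6) is again impossible.

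## 4. CONCLUSION

Atomic decomposition over a matrix pencil has an exact semidefinite formulation for every smooth, positively curved, semialgebraic penalty on the components. The curvature controls all directions within one null space, and the only remaining variable, the frequency, is handled by univariate sums of squares.

Unlike the result of [1] for the trace norm, Theorem 2.1 gives neither a bound on the size of the SDP nor a matrix factorization that extracts the atoms. It would be useful to know whether the size can be made polynomial in $n$ for the dictionary (2) and a fixed regular coefficient norm. We also leave open whether exact formulations exist for the Schatten norms with other rational exponents.
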